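# Anchor-Free Identifiability of Extended Factor Graphs via ELBO Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Factor directed acyclic graphs (f-DAGs) describe causal systems whose variables act on one another through shared latent factors. Gu et al. (2026) showed that maximizing an evidence lower bound (ELBO) recovers an f-DAG up to interventional Markov equivalence. Their theorem requires the number of factors to be known, and every factor to have a private parent and a private child. We remove these requirements for generic smooth mechanisms. A Hall-type condition at each node is necessary and sufficient for the true f-DAG to be, up to equivalence, the unique minimizer of a simple complexity penalty among all f-DAGs that fit the data. Under this condition, every factor with at least two observed parents is recovered exactly, together with its edge directions and the unknown interventions acting on it. The guarantee holds for approximate maximizers of an amortized ELBO computed from finitely many samples. For uniformly random f-DAGs with $m$ factors, our condition holds with high probability once the number of nodes $n$ satisfies $n/m\to\infty$. Private parents require $n$ to be exponential in $m$.

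**Keywords:** causal discovery, factor graphs, identifiability, variational inference

## 1 Introduction

Many causal systems are organized into modules. Genes regulate one another through pathways, and a drug may perturb a pathway that the experimenter cannot name in advance. An f-DAG [2] represents each module by a latent factor with observed parents and children. Gu et al. [1] added intervention nodes to this model and proved two guarantees for its variational posterior. The posterior mode recovers the graph on the observed nodes up to interventional Markov equivalence. Under three further graphical conditions, it also recovers the f-DAG up to that equivalence.

However, the first of these conditions asks every factor to have *anchors*: a parent with no other child and a child with no other parent. Anchors are rare when modules overlap. They enter because the score in [1] sees only the graph on the observed nodes, so the factors must be reconstructed by Boolean matrix factorization. Very different f-DAGs can induce the same observed graph.

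We instead use the likelihood of the f-DAG itself. A scalar factor is a bottleneck, and bottlenecks leave a trace in the derivatives of conditional densities. For generic mechanisms, this trace determines how many factors each node reads, which variables each factor depends on, and which nodes share a factor.

**Contributions.** (1) We prove identifiability via ELBO maximization without anchors, with an unknown number of factors, and with no graphical condition on the competing graphs. (2) We recover multi-parent factors and their intervention targets exactly, including directions that Markov equivalence leaves open. (3) We show that our graphical condition is also necessary for our score. (4) We allow finite samples, shared decoder parameters, restricted variational families and inexact optimization. (5) We give a second anchor-free theorem for Gaussian decoders.

Our hypotheses are not weaker than those of [1] in every respect. Smoothness and genericity replace faithfulness, and the sparsity penalty is different. Example 1 shows that the score has to change.

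**Table 1.** Identifiability guarantees for f-DAGs.

| Result | Distributional assumption | Anchors | Number of factors | Recovered | Finite samples |
|---|---|---|---|---|---|
| Gu et al. [1] | faithfulness | required, also of competitors | known | Markov equivalence class | no |
| Saulus et al. [4] | faithfulness | required | Boolean rank | factors | no |
| Theorems 5, 6 | generic, smooth | none | unknown | multi-parent factors and their targets; equivalence class of the rest | yes |
| Theorem 7 | generic, Gaussian noise | none | known | all factors and targets | no |

**Related Work.** Brouillard et al. [3] proved that a penalized likelihood identifies the interventional Markov equivalence class, which Yang et al. [5] had characterized. Gu et al. [1] built on both results. The other work closest to ours is that of Saulus et al. [4], who identify f-DAGs in which every factor has anchors and at least two parents.

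A second line of work studies uniqueness of Boolean factorizations [6]. Lin and Xu [7] characterize identifiability without anchors in Boolean factor models, where binary latent variables are parents of the observed variables. Bing et al. [8] identify causal bottlenecks when the graph is given. In our problem, the causal order and both sides of every factor are unknown.

Several of our tools have precedents. Comparing causal orders by a complexity count follows Raskutti and Uhler [9]. Gradients of conditional densities are used in sufficient dimension reduction [10], and differential constraints on composite functions are studied in [11]. Proving genericity from one witness and analyticity goes back to work on faithfulness [12]. Comparing the ELBO with its value at a concentrated distribution is standard [13]. The first step in the proof of Theorem 7 is a form of the equal-variance argument [14, 15].

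## 2 Methods

### 2.1 Definitions

Let $V=[n]$, and let $X$ take values in $[-1,1]^n$. Densities and averages are taken with respect to the uniform probability measure. We observe densities $p^0,\dots,p^K$, where $K\ge0$ and $p^0$ is observational. Intervention $k\ge1$ acts on a known, possibly empty, set of nodes $I_k\subseteq V$ and on an unknown set of factors. We write $e_i$ for the $i$-th unit vector.

### 2.2 Factor Directed Acyclic Graphs (f-DAGs)

**Definition 1 (Extended f-DAG [1, 2]).** An extended f-DAG $D$ is a DAG on the nodes $V$, finitely many factors $F$, and intervention nodes $\Xi=\{\xi_1,\dots,\xi_K\}$. Each edge goes from $V\cup\Xi$ to $F$, or from $F$ to $V$. The half-square graph $G(D)$ on $V$ has an edge $i\to j$ whenever $i\to f\to j$ for some factor $f$. The graph $G^{\mathcal I}(D)$ has, in addition, an edge $\xi_k\to j$ whenever $j\in I_k$ or $\xi_k\to f\to j$ for some $f$.

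Childless factors are discarded. We write $\mathrm{par}$ and $\mathrm{chd}$ for parents and children, and set $N(f)=\mathrm{par}(f)\cap V$ and $N(S)=\bigcup_{f\in S}N(f)$. A factor is a *hub* if $|N(f)|\ge2$. It is a *wire* if its only parent is a single node of $V$. Wires represent ordinary edges.

Throughout, every factor of the true graph $D^*$ is a hub or a wire. Thus unknown targets are hubs. Competing graphs are not restricted in this way.

**Definition 2 (Reduced f-DAG).** $D^*$ is *reduced* if the following hold at every node $v$.

1. The wires into $v$ come from distinct nodes. Call the set of these nodes $J_v$.
2. Every nonempty set $S$ of hubs in $\mathrm{par}(v)$ satisfies $|N(S)\setminus J_v|\ge|S|+1$.

In words, each group of hubs read by a node must compress the inputs that the node does not already see directly. Anchored graphs are reduced (Proposition 8).

**Definition 3 (Factor equivalence).** We write $D\approx D^*$ if every factor of $D$ is a hub or a wire and the following hold.

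1. After relabeling, $D$ and $D^*$ have the same hubs, with the same parents in $V\cup\Xi$ and the same children.
2. Each unordered pair of nodes is joined by the same number of wires in both graphs.
3. $G^{\mathcal I}(D)$ and $G^{\mathcal I}(D^*)$ have the same skeleton and v-structures.

Item 3 alone is the graphical criterion for interventional Markov equivalence [5]. If $D^*$ has no wires, then $D\approx D^*$ means that $D=D^*$ up to relabeling of factors.

### 2.3 Probabilistic Modeling of f-DAGs

A *mechanism* for $D$ has two parts.

- Each factor $f$ has a smooth real function $h_f^0(x_{N(f)})$, and a further such function $h_f^k$ for each $\xi_k\in\mathrm{par}(f)$. For the other $k$, set $h_f^k=h_f^0$.
- Each node $v$ has a *decoder* $\rho_v^0(t\mid z)$, which is a smooth positive conditional density of $t\in[-1,1]$ given $z\in\mathbb R^{\mathrm{par}(v)}$. It has a further decoder $\rho_v^k$ for each $k$ with $v\in I_k$. For the other $k$, set $\rho_v^k=\rho_v^0$.

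We say that $D$ *generates* $(p^k)$ if some mechanism gives
$$p^k(x)=\prod_{v\in V}\rho_v^k\big(x_v\mid (h_f^k(x))_{f\in\mathrm{par}(v)}\big),\qquad k=0,\dots,K. \tag{1}$$
Factors are deterministic, as in [2, 4]. This makes $X$ Markov to the half-square graph, which the theorems of [1] also assume.

Let $\Theta$ be the set of mechanisms for $D^*$ in which every wire is the identity. No distribution is lost, because a decoder can absorb the function on a wire. We give $\Theta$ the topology of uniform convergence of each derivative on compact sets.

Let $\Theta_d\subset\Theta$ consist of the mechanisms whose hub functions and unnormalized log-decoders are polynomials of degree at most $d$. One may instead use tanh networks with one hidden layer of width $d$. In both cases the sets $\Theta_d$ increase and have dense union; for networks, this is approximation in $C^r$ on compact sets [16].

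**Definition 4 (Generic set).** A set $\mathcal U\subseteq\Theta$ is *generic* if it is open and, for all large $d$, contains the mechanisms given by Lebesgue-almost every coefficient vector of $\Theta_d$.

A generic set is in particular dense.

### 2.4 Bayesian Causal Discovery of f-DAGs

We measure the size of a graph by its factor-to-node edges, its paths through a factor, and its hubs:
$$c_1(D)=\sum_f|\mathrm{chd}(f)|,\qquad c_2(D)=\sum_f|\mathrm{par}(f)|\,|\mathrm{chd}(f)|,\qquad c_3(D)=\#\{\text{hubs}\}.$$
The penalty is
$$c(D)=R^2c_1(D)+Rc_2(D)+c_3(D),\qquad R=n^2(n+K).$$
Factor-equivalent graphs have the same penalty.

Let $\mathcal D$ be any finite set of extended f-DAGs, with a prior $p(D)\ge p_{\min}>0$. Let $p^k_{D,\Phi}$ be model densities whose parameter $\Phi\in\Omega$ is shared by all graphs. Given $T$ independent samples $X^{k,1},\dots,X^{k,T}$ from each $p^k$, define
$$\hat s(D,\Phi)=\sum_{k=0}^K\frac1T\sum_{l=1}^T\log p^k_{D,\Phi}(X^{k,l})-\lambda c(D),$$
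$$\hat{\mathcal L}(q,\Phi)=\mathbb E_{D\sim q}\big[\hat s(D,\Phi)\big]-\beta\,KL(q\,\|\,p).$$
The distribution $q$ ranges over a variational family $\mathcal Q$ on $\mathcal D$.

### 2.5 Identifiability

**Theorem 5 (Anchor-free identifiability via ELBO maximization).** Let $D^*$ be reduced. There is a generic set $\mathcal U\subseteq\Theta$, depending only on $D^*$ and the sets $I_k$, with the following property. Suppose that the true mechanism lies in $\mathcal U$, and assume:

1. *Capacity:* $D^*\in\mathcal D$, and some $\Phi^*\in\Omega$ gives $p^k_{D^*,\Phi^*}=p^k$ for all $k$.
2. *Regularity:* $\Omega$ is a compact metric space, each family $(p^k_{D,\Phi})_k$ is generated by $D$, and $\log p^k_{D,\Phi}(x)$ is continuous in $(x,\Phi)$.
3. *Variational family:* the closure of $\mathcal Q$ contains every point mass on $\mathcal D$.

Then there is $\lambda_0>0$ such that the following holds for $0<\lambda\le\lambda_0$ and $0<\delta<1$. Let $C$ bound the functions $|\log p^k_{D,\Phi}|$. Let $\mathcal N$ be the size of a sup-norm net of radius $\lambda/(16(K+1))$ in the class of all $\log p^k_{D,\Phi}$. If
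$$T\ge\frac{128(K+1)^2C^2}{\lambda^2}\log\frac{2(K+1)\mathcal N}{\delta},$$
then with probability at least $1-\delta$, for all $\beta,\varepsilon\ge0$, every $(q,\Phi)$ within $\varepsilon$ of $\sup\hat{\mathcal L}$ satisfies
$$q\{D:D\not\approx D^*\}\le\frac{2\big(\beta\log(1/p_{\min})+\varepsilon\big)}{\lambda}. \tag{2}$$
In particular, if the right side is less than $1/|\mathcal D|$, every mode of $q$ is factor equivalent to $D^*$.

The independent-edge sampler of [1] satisfies Assumption 3. The bound (2) also holds for the population objective, and when the supremum over $\Phi$ is taken inside the expectation as in [1].

The substance of Theorem 5 is the following characterization, in which competitors may have any number of factors and any smooth mechanism.

**Theorem 6 (Characterization).**

(a) If $D^*$ is reduced, there is a generic set $\mathcal U\subseteq\Theta$ such that, for every true mechanism in $\mathcal U$, every extended f-DAG $D$ that generates $(p^k)$ and has $c(D)\le c(D^*)$ satisfies $D\approx D^*$.

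(b) If $D^*$ is not reduced, some $D$ generates every family that $D^*$ generates and satisfies $c_1(D)\le c_1(D^*)$, $c_2(D)<c_2(D^*)$ and $c_3(D)\le c_3(D^*)$.

The proof of (a) treats the three counts in turn. Any causal order that reverses an edge through a hub increases $c_1$. When $c_1$ is minimal, the factors that a competitor feeds to a node are a local change of coordinates of the true ones. A rigidity lemma shows that such a change cannot remove an input from a generic hub, so minimizing $c_2$ fixes the parent sets. The same lemma shows that the changes made at different nodes agree, so minimizing $c_3$ fixes the child sets. Appendices A and B give the full proofs.

Gaussian decoders with fixed variance are not generic in $\Theta$, so we treat them separately. In the *Gaussian model*, $X\in\mathbb R^n$ and
$$X_v=\mu_v^k\big((h_f^k(X))_{f\in\mathrm{par}(v)}\big)+\sigma\epsilon_v.$$
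Here the $\epsilon_v$ are independent standard normal variables, $\sigma>0$ is fixed, and smooth mean functions $\mu_v^k$ take the place of the decoders. Genericity now refers to $(h,\mu)$.

**Theorem 7 (Gaussian decoders).** Suppose that $D^*$ has $m$ factors and satisfies:

1. No factor's parent set is contained in that of another factor.
2. Every nonempty set $S$ of hubs has $|N(S)|\ge|S|+1$.
3. Every set $S$ of factors has at least $|S|$ children in total.

Then the following holds for a generic set of true mechanisms. Among all extended f-DAGs with at most $m$ factors that generate $(p^k)$ in the Gaussian model, $D^*$ is, up to relabeling, the unique lexicographic minimizer of $\big(\sum_f|\mathrm{par}(f)|,\ \sum_f|\mathrm{chd}(f)|\big)$.

## 3 Examples

### 3.1 Small Graphs

**Example 1.** Let node 4 read two hubs with parent sets $\{1,2\}$ and $\{2,3\}$. In a second graph, let the parent sets be $\{1,3\}$ and $\{2,3\}$. The half-square graphs coincide, so no score that depends only on them separates the two f-DAGs. Both are reduced, and Theorem 5 recovers either one exactly.

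**Example 2.** Take a wire from 1 to 2 and a hub from $\{1,2\}$ to 3. The half-square graph is complete, so Markov equivalence orients no edge. Theorem 5 identifies node 3 as the sink from observational data.

**Example 3.** Take $r\ge2$ sources and $r$ sinks. Give each sink its own $r-1$ hubs, each reading all the sources. The half-square graph has Boolean rank one, yet all $r(r-1)$ factors are recovered.

### 3.2 Anchored and Random Graphs

**Proposition 8.**

(a) If every factor of $D^*$ has an anchor parent in $V$, then $D^*$ is reduced. If every factor also has an anchor child, the conditions of Theorem 7 hold.

(b) Order $m$ factors. Independently, place each node uniformly in one of the $m+1$ gaps, and join each node–factor pair with probability $1/2$, directing edges along the order. This is the sampler of [1] with uniform parameters. Suppose that $\nu=n/(2(m+1))\ge2$. With probability at least $1-2/(e^{\nu/8}-1)$, all $m$ factors are hubs with children and the graph is reduced. The probability that all factors have anchor parents is at most $n2^{-m}/(m+1)$.

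*Proof.* (a) The parent of a wire is its anchor, so it is a parent of no other factor. A nonempty set $S$ of hubs has $|S|$ distinct chosen anchors. A second node parent of any one hub in $S$ differs from all of them. This gives Definition 2 and condition 2 of Theorem 7. Anchor parents give condition 1, and anchor children give condition 3.

(b) The number of parents of the $r$-th factor is binomial with mean $r\nu$. By the Chernoff bound, it is at most $r$ with probability at most $e^{-r\nu/8}$. The factor is childless with probability at most $e^{-(m+1-r)\nu}$. These bounds sum to at most $2/(e^{\nu/8}-1)$. Outside these events, any nonempty set $S$ contains a factor of index $r\ge|S|$, which alone has at least $|S|+1$ parents. Finally, a given node is an anchor parent of the first factor with probability $2^{-m}/(m+1)$. ∎

## 4 Conclusion

For generic smooth mechanisms, the likelihood of an f-DAG determines much more than its half-square graph, and ELBO maximization recovers this information without anchors. Several limitations remain. Factors are deterministic scalars, and unknown targets must be hubs. Linear mechanisms, hard interventions and pure shifts are not generic, so our theorems make no claim about them. The constant $\lambda_0$ depends on the true distribution and the model class, so the sample bound is not a minimax rate. We also assume that the ELBO is nearly maximized and do not analyze an optimizer. Extending the results to noisy factors is a natural next step.

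## Appendix A. Generic Mechanisms

In this appendix, $\mathrm{par}$ and $N$ refer to $D^*$, and $G^*=G(D^*)$.

We will often add to a decoder a term that has mean zero in $t$ and a small coefficient $\tau>0$. Such a term is always understood to be multiplied by a smooth compactly supported function of $z$ that equals 1 on the range of the factors. The result is then again a decoder.

### A.1 Four Nondegeneracy Conditions

Let $\mathcal S$ index the freely chosen hub functions. It contains $(f,0)$ for each hub $f$, and $(f,k)$ for each $\xi_k\in\mathrm{par}(f)$. For $s\in\mathcal S$, write $h_s$ for the function and $N(s)$ for its set of variables.

A *frame* is a pair $A=(J,S)$ with $J\subseteq V$ and $S\subseteq\mathcal S$ such that
$$|N(S')\setminus J|\ge|S'|+1\quad\text{for all nonempty }S'\subseteq S.$$
Put $h_A=(x_J,(h_s)_{s\in S})$ and $|A|=|J|+|S|$. Let $\langle A\rangle_x$ be the span of the gradients of the components of $h_A$ at $x$.

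The *fields of $A$* are the vector fields
$$u\mapsto\det\frac{\partial(u,h_A)}{\partial x_W},\qquad W\subseteq V,\quad|W|=|A|+1.$$
They annihilate $h_A$. By Cramer's rule, they span $\ker dh_A$ wherever $dh_A$ has rank $|A|$. For two frames, let $\Delta_{A,A'}(x)$ be the span at $x$ of their fields and all iterated Lie brackets of these fields.

For $v\in V$ and $B\subseteq V\setminus\{v\}$, let $w(x,t)$ be the marginal density of $(X_B,X_v)$ under $p^k$, evaluated at $(x_B,t)$. Define
$$\gamma_x(t)=\nabla_x\log w(x,t),\qquad E^k_{v,B}(x)=\operatorname{span}\{\gamma_x(t)-\gamma_x(t'):t,t'\in[-1,1]\}.$$

Consider the following conditions on a pair $(\theta,x)\in\Theta\times(-1,1)^n$. "Maximal" means maximal over all such pairs.

- **(G1)** For every frame $A=(J,S)$, we have $\dim\langle A\rangle_x=|A|$, and $e_i\notin\langle A\rangle_x$ for all $i\notin J$.
- **(G2)** For all frames $A,A'$, the dimension of $\Delta_{A,A'}(x)$ is maximal.
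- **(G3)** For all $k,v,B$, the dimension of $E^k_{v,B}(x)$ is maximal.
- **(G4)** Let $a-j-v$ be a path in $G^{\mathcal I}(D^*)$ with $j,v\in V$ and with $a,v$ nonadjacent. Let $B\subseteq V\setminus\{v\}$ contain $a$ if $a\in V$, and contain $j$ exactly when $j$ is a collider on the path. Then $\partial_a p^0(x_v\mid x_B)\ne0$ if $a\in V$, and $p^k(x_v\mid x_B)\ne p^0(x_v\mid x_B)$ if $a=\xi_k$.

Rank is lower semicontinuous, so each condition is open in $(\theta,x)$.

**Lemma 9.** The set $\mathcal U$ of mechanisms that satisfy (G1)–(G4) at some common point $x$ is generic.

*Proof.* The set is open. Call a function on $\Theta\times(-1,1)^n$ a *test* if it is continuous, is not identically zero, and is real analytic in the coefficients and $x$ on each $\Theta_d$. By density, a test is not identically zero on $\Theta_d\times(-1,1)^n$ for large $d$. A finite product of tests is therefore nonzero almost everywhere there. By Fubini's theorem, it suffices to derive (G1)–(G4) from the nonvanishing of finitely many tests.

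The functions used below are rational expressions, with positive denominators, in derivatives of hub functions and of marginal densities. They are continuous and analytic, since marginals are integrals of analytic functions over compact cubes. It remains to find a point where each is nonzero.

For (G1), there is nothing to prove if $J=V$. Otherwise fix $i\notin J$. Hall's theorem gives distinct representatives of the sets $N(s)\setminus(J\cup\{i\})$, $s\in S$. Setting each $h_s$ equal to its representative coordinate makes a maximal minor of $d(h_A,x_i)$ nonzero.

For (G2) and (G3), take a pair attaining the maximum. Use a nonzero minor of that size, formed from finitely many brackets or from finitely many fixed values of $t$.

For (G4), let $x_a$ denote the indicator of environment $k$ when $a=\xi_k$. Suppose first that $j$ is a collider. Give $j$ the conditional density $1+\tau x_ax_vx_j$, and make all other decoders uniform. This is possible: a hub through which both $a$ and $v$ enter $j$ can compute $x_ax_v$, and otherwise the decoder of $j$ can receive $x_a$ and $x_v$ separately. The conditional density of $X_v$ given $X_B$ is then $1+\tau x_ax_vx_j$.

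If $j$ is not a collider, the two edges of the path have different heads. We can therefore realize the joint density $(1+\tau x_ax_j)(1+\tau x_jx_v)$. Since $j\notin B$, the conditional density of $X_v$ given $X_B$ is $1+\tau^2x_ax_v/3$. In both cases it depends on $x_a$. ∎

### A.2 Rigidity of Hub Functions

The next lemma says that the sensitivity of a function to a hub does not depend on the frame in which the function is written. We set $\partial_s\varphi=0$ when $s$ is not an argument of $\varphi$.

**Lemma 10 (Rigidity).** Suppose that (G1) and (G2) hold at $(\theta,x^\circ)$. Let $A=(J,S)$ and $A'=(J',S')$ be frames, and let $\varphi,\varphi'$ be smooth functions with $\varphi(h_A)=\varphi'(h_{A'})$ near $x^\circ$. If $s\in\mathcal S$ satisfies $N(s)\not\subseteq J$ and $N(s)\not\subseteq J'$, then
$$\partial_s\varphi(h_A(x^\circ))=\partial_s\varphi'(h_{A'}(x^\circ)).$$

*Proof.* We perturb $h_s$ on one side of a hyperplane and show that the identity survives.

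By (G1), the coordinate subspace $\mathbb R^{N(s)}$ lies in neither $\langle A\rangle_{x^\circ}$ nor $\langle A'\rangle_{x^\circ}$. It is not the union of two proper subspaces, so it contains a vector $\zeta$ outside both. Put $\ell(x)=\zeta\cdot(x-x^\circ)$. Let $\eta=e^{-1/\ell}$ where $\ell>0$, and $\eta=0$ elsewhere.

Replace $h_s$ by $h_s+\eta$, and mark the perturbed objects with a tilde. The new mechanism lies in $\Theta$, because $\eta$ depends only on $x_{N(s)}$. All derivatives of $\eta$ vanish at $x^\circ$, so $\tilde\Delta=\tilde\Delta_{A,A'}$ has maximal dimension there. It therefore has constant dimension near $x^\circ$. Being spanned by a Lie algebra of vector fields, it is involutive there.

Since $\zeta\notin\langle A\rangle_{x^\circ}$, some perturbed field $Y$ of $A$ has $Y\ell(x^\circ)\ne0$. By the Frobenius theorem, there are coordinates $(y,y')$ on a small box centered at $x^\circ$ in which the leaves of $\tilde\Delta$ are the sets $\{y'=\text{const}\}$. Because $Y\ell(x^\circ)\neq0$, we may take $y_1=\ell$.

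Let $u=\varphi(\tilde h_A)$ and $u'=\varphi'(\tilde h_{A'})$. On the half-box $\{\ell<0\}$ these functions coincide. Their common value is annihilated there by the fields of both frames, and hence by all brackets. So it equals a smooth function $\bar u(y')$ on the half-box. Regard $\bar u(y')$ as a function on the whole box.

The difference $u-\bar u$ is annihilated by $Y$ and vanishes on the half-box. The integral curve of $Y$ through any point close to $x^\circ$ reaches the half-box without leaving the box. Thus $u=\bar u$ near $x^\circ$. The same argument with a field of $A'$ gives $u'=\bar u$ near $x^\circ$. Subtracting the unperturbed identity yields
$$\varphi(\tilde h_A)-\varphi(h_A)=\varphi'(\tilde h_{A'})-\varphi'(h_{A'})\quad\text{near }x^\circ.$$
Divide by $\eta(x)$ and let $x\to x^\circ$ with $\ell(x)>0$. ∎

### A.3 Conditionals in an Arbitrary Order

Fix $v$ and $B\subseteq V\setminus\{v\}$. Let $a_v$ be the number of children of $v$ in $G^*$ that lie in $B$. Let $b_v$ be the number of its parents in $G^*$ that lie outside $B$. Call $v$ *broken* if $N(f)\not\subseteq B$ for some hub $f\in\mathrm{par}(v)$.

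**Lemma 11.** Let $D^*$ be reduced, let (G3) hold at $(\theta,x)$, and put $E=E^k_{v,B}(x)$.

(a) $\dim E\ge|\mathrm{par}(v)|+a_v-b_v+\mathbf 1\{v\text{ is broken}\}$.

(b) $E$ contains $\nabla h_f^k(x)$ for every $f\in\mathrm{par}(v)$ with $N(f)\subseteq B$. It also contains $e_j$ for every $j\in B$ with $v\in J_j$.

*Proof.* (a) By maximality, it suffices to build one mechanism that satisfies the bound at the point $0$. We use the same functions in all environments.

By Definition 2 and Hall's theorem, the factors $f\in\mathrm{par}(v)$ have distinct representatives in the sets $N(f)$, with the hubs represented outside $J_v$. If $v$ is broken, fix a hub $f_0\in\mathrm{par}(v)$ and a node $l\in N(f_0)\setminus B$. Hall's condition still holds when $f_0$ is listed twice, so we give $f_0$ two representatives. The set $Q$ of all representatives consists of parents of $v$ in $G^*$. Hence
$$|Q\cap B|\ge|\mathrm{par}(v)|+\mathbf 1\{v\text{ is broken}\}-b_v.$$

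Set each $h_f$ equal to its representative coordinate, choosing one in $B$ for $f_0$ if possible. There is one exception. If both representatives $i_0,i_1$ of $f_0$ lie in $B$, set
$$h_{f_0}=x_{i_0}+x_l(1+x_{i_1}).$$

For $i\in Q\cap B$ representing $f$, put $\pi_i(z)=z_f$, except that $\pi_{i_1}(z)=z_{f_0}^2-1/3$ in the exceptional case. Let $\bar\pi_i(x_B)$ be the average of $\pi_i(h(x))$ over the coordinates outside $B$. Then $\bar\pi_i=x_i$, except that
$$\bar\pi_{i_1}=x_{i_0}^2+\big((1+x_{i_1})^2-1\big)/3.$$
In all cases $\bar\pi_i(0)=0$, and $\nabla\bar\pi_i(0)$ is a nonzero multiple of $e_i$.

Let $Q'$ be the set of children of $v$ in $G^*$ that lie in $B$. It is disjoint from $Q$. For $j\in Q'$, choose a factor $f_j$ with $v\to f_j\to j$ and set $h_{f_j}=x_v$. By acyclicity, $f_j\notin\mathrm{par}(v)$, so this does not conflict with the choices above.

Take smooth functions $\alpha_i$, $i\in(Q\cap B)\cup Q'$, that are linearly independent and have mean zero on $[-1,1]$. Set
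$$\rho_v(t\mid z)=1+\tau\sum_{i\in Q\cap B}\alpha_i(t)\pi_i(z),\qquad\rho_j(t\mid z)=1+\tau\alpha_j(z_{f_j})\,t\quad(j\in Q'),$$
and make all other decoders uniform. The variables outside $B\cup\{v\}$ occur only in $\rho_v$. Therefore
$$w(x,t)=\Big(1+\tau\sum_{i\in Q\cap B}\alpha_i(t)\bar\pi_i(x_B)\Big)\prod_{j\in Q'}\big(1+\tau\alpha_j(t)x_j\big),$$
$$\gamma_0(t)=\tau\sum_{i\in Q\cap B}\alpha_i(t)\nabla\bar\pi_i(0)+\tau\sum_{j\in Q'}\alpha_j(t)e_j.$$
No nontrivial combination of the $\alpha_i$ is constant. So the differences $\gamma_0(t)-\gamma_0(t')$ span a space of dimension $|Q\cap B|+a_v$, as required.

(b) Choose $t_0,\dots,t_r$ such that the vectors $\gamma_x(t_i)-\gamma_x(t_0)$, $1\le i\le r$, form a basis of $E$. Choose a different point $t^*\in(-1,1)$. Let $\alpha$ be a smooth mean-zero function with $\alpha(t^*)=1$ and $\alpha(t_i)=0$ for all $i$.

For the first claim, add $\tau\alpha(t)(z_f-h_f^k(x))$ to $\rho_v^k$, and put $\eta(y)=h_f^k(y)-h_f^k(x)$.

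For the second claim, let $f$ be the wire from $v$ to $j$. Add $\tau\alpha(z_f)\chi(t)$ to $\rho_j^k$, where $\chi$ is smooth, has mean zero, and satisfies $\chi(x_j)=0$ and $\chi'(x_j)=1$. Put $\eta(y)=\chi(y_j)$.

In both cases $\eta$ depends only on $y_B$, and $\eta(x)=0$. The marginal $w(y,t)$ changes by $\tau\alpha(t)\eta(y)\omega(y,t)$, where $\omega>0$ is the product of the remaining decoders integrated over the variables outside $B\cup\{v\}$. Hence $\gamma_x(t)$ changes by
$$\tau\alpha(t)\,\frac{\omega(x,t)}{w(x,t)}\,\nabla\eta(x).$$
This vanishes at $t_0,\dots,t_r$. The perturbed space therefore contains $E$, and equals $E$ by maximality. Both the old and the new value of $\gamma_x(t^*)-\gamma_x(t_0)$ lie in $E$. Their difference is a nonzero scalar times $\nabla\eta(x)$, so $\nabla\eta(x)\in E$. ∎

## Appendix B. Identifiability of the True f-DAG

### B.1 Proof of Theorem 6(a)

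Take $\mathcal U$ from Lemma 9, and let (G1)–(G4) hold near $x^\circ$. Suppose that $D$ generates $(p^k)$ and that $c(D)\le c(D^*)$. We write $g$ for factors of $D$, $u_g^k$ for their functions, and $\mathrm{par}_D$, $\mathrm{chd}_D$ for parents and children in $D$.

In a reduced graph each node has at most $n-1$ parent factors, so $c_3(D^*)\le c_2(D^*)<R$. It follows that
$$(c_1,c_2,c_3)(D)\le(c_1,c_2,c_3)(D^*)\quad\text{lexicographically}. \tag{3}$$

**Step 1: no edge through a hub is reversed.** Fix a topological order of $G(D)$, and let $B_v$ be the set of predecessors of $v$. By (1), the conditional density of $X_v$ given $X_{B_v}$ depends on $x_{B_v}$ only through the functions $u_g^k$ with $g\in\mathrm{par}_D(v)$. Thus
$$E^k_{v,B_v}(x)\subseteq\operatorname{span}\{\nabla u_g^k(x):g\in\mathrm{par}_D(v)\}. \tag{4}$$
Lemma 11(a) with $B=B_v$ gives
$$|\mathrm{par}_D(v)|\ge|\mathrm{par}(v)|+a_v-b_v+\mathbf 1\{v\text{ is broken}\}. \tag{5}$$
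Both $\sum_va_v$ and $\sum_vb_v$ count the edges of $G^*$ that point backward in the order. Summing (5) shows that $c_1(D)-c_1(D^*)$ is at least the number of broken nodes. By (3), no node is broken, $c_1(D)=c_1(D^*)$, and (5) is an equality at every node.

Every backward edge is therefore carried by a wire and by no hub. Reorient the wires along the order, so that $v$ receives wires from
$$J_v'=(J_v\cap B_v)\cup\{j\in B_v:v\in J_j\}.$$
Then $|J_v'|=|J_v|-b_v+a_v$.

Let $S_v^k\subseteq\mathcal S$ index the functions used in environment $k$ by the hubs in $\mathrm{par}(v)$. Put $A_v^k=(J_v',S_v^k)$. This is a frame, because the nodes of $J_v'\setminus J_v$ are children of $v$ in $G^*$ and so are not parents of those hubs. Equality in (5) says that $|A_v^k|=|\mathrm{par}_D(v)|$.

For $x$ near $x^\circ$, Lemma 11(b) gives $\langle A_v^k\rangle_x\subseteq E^k_{v,B_v}(x)$. Together with (4) and (G1), this shows that the vectors $\nabla u_g^k(x)$, $g\in\mathrm{par}_D(v)$, form a basis of $\langle A_v^k\rangle_x$. Since $h_{A_v^k}$ is a submersion, there are smooth functions $\varphi^k_{g,v}$ with
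$$u_g^k=\varphi^k_{g,v}(h_{A_v^k})\quad\text{near }x^\circ.$$
Let $M^v$ be the Jacobian of $(\varphi^0_{g,v})_{g\in\mathrm{par}_D(v)}$ at $h_{A^0_v}(x^\circ)$. It is invertible. Its columns are indexed by $J_v'$ and by the hubs in $\mathrm{par}(v)$.

**Step 2: the parent sets agree.** For every hub $f\in\mathrm{par}(v)$, we claim that
$$M^v_{gf}\ne0\ \Longrightarrow\ \mathrm{par}(f)\subseteq\mathrm{par}_D(g). \tag{6}$$
We apply Lemma 10 with $s=(f,0)$, noting that $N(f)\not\subseteq J_v'$ by the frame property.

- Suppose that a node $i\in N(f)$ is not a parent of $g$. Then $u_g^0$ can be written both in the frame $A_v^0$ and in the frame $(V\setminus\{i\},\emptyset)$. Hence $M^v_{gf}=0$.
- Suppose that $\xi_k\in\mathrm{par}(f)$ is not a parent of $g$. Then $u_g^0=u_g^k$ can be written both in $A_v^0$ and in $A_v^k$. The second frame does not contain $(f,0)$, so again $M^v_{gf}=0$.

A nonzero term in the expansion of $\det M^v$ matches the columns with the rows. By (6), a factor matched with a hub $f$ has all the parents of $f$. A factor matched with an element of $J_v'$ has at least one node parent, since its gradient is nonzero. Using $\sum_v|J_v'|=\sum_v|J_v|$, we obtain
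$$c_2(D)=\sum_v\sum_{g\in\mathrm{par}_D(v)}|\mathrm{par}_D(g)|\ \ge\ \sum_v\Big(|J_v'|+\sum_{\text{hubs }f\in\mathrm{par}(v)}|\mathrm{par}(f)|\Big)=c_2(D^*).$$
By (3), equality holds. So a factor matched with a hub has exactly the parents of that hub, and the other $|J_v'|$ parents of $v$ in $D$ are wires.

The gradients of these wires are linearly independent multiples of unit vectors in $\langle A_v^0\rangle_{x^\circ}$. By (G1), exactly one of them comes from each node of $J_v'$. This proves item 2 of Definition 3.

**Step 3: the child sets agree.** For a parent set $P\subseteq V\cup\Xi$, let $F_P^*$ and $F_P$ be the sets of hubs of $D^*$ and of $D$ with that parent set. Group the rows and columns of $M^v$ into blocks. Put the wires first, followed by one block for each $P$, in nondecreasing order of $|P|$. By Step 2, the diagonal blocks are square, and by (6) the matrix is block triangular. So each diagonal block $M^{v,P}$ is invertible.

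Fix $P$. For $g\in F_P$ and $f\in F_P^*$, choose a child $v$ of $g$. Set $M_{gf}=M^v_{gf}$ if $f\in\mathrm{par}(v)$, and $M_{gf}=0$ otherwise.

This number does not depend on the choice of $v$. Indeed, by Step 2, every child $v$ of $g$ has a true hub parent with parent set $P$. So $N(f)=P\cap V\not\subseteq J_v'$. Lemma 10 then applies, with $s=(f,0)$, to the expressions for $u_g^0$ at any two children of $g$. In particular,
$$M_{gf}\ne0\ \Longrightarrow\ \mathrm{chd}_D(g)\subseteq\mathrm{chd}(f). \tag{7}$$

Now take $f\in F_P^*$ and a child $v$ of $f$. The rows of $M$ indexed by $F_P\cap\mathrm{par}_D(v)$ are the rows of $M^{v,P}$ padded with zeros. Their span therefore contains the unit vector of $f$. Hence $M$ has full column rank, and $|F_P|\ge|F_P^*|$.

Summing over $P$ and using (3) gives $|F_P|=|F_P^*|$ for every $P$. So $M$ is invertible. A nonzero term of $\det M$ matches $F_P$ with $F_P^*$, and (7) applies to every matched pair. Each node has as many parents in $F_P$ as in $F_P^*$, so
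$$\sum_{g\in F_P}|\mathrm{chd}_D(g)|=\sum_{f\in F_P^*}|\mathrm{chd}(f)|.$$
All the inclusions between matched child sets are therefore equalities. This proves item 1 of Definition 3.

**Step 4: the v-structures agree.** By items 1 and 2, the graphs $G^{\mathcal I}(D)$ and $G^{\mathcal I}(D^*)$ have the same skeleton. Suppose that a path $a-j-v$ with nonadjacent ends is a v-structure in exactly one of them.

Edges at $\Xi$ have the same direction in both graphs. So $j\in V$, and we may name the ends so that $v\in V$ and $a\in\Xi\cup B_v$. Then $j\in B_v$ exactly when $j$ is not a collider for $D$, that is, exactly when it is a collider for $D^*$. By (G4), the conditional density of $X_v$ given $X_{B_v}$ depends on $a$. This contradicts (1) for $D$, because $a$ is not a parent of $v$ in $G^{\mathcal I}(D)$. ∎

### B.2 Proof of Theorem 6(b)

If two wires into $v$ come from the same node, delete the edge from one of them to $v$. The decoder of $v$ can use the other wire twice. The counts $c_1$ and $c_2$ decrease, and $c_3$ is unchanged.

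Otherwise, some nonempty set $S$ of hubs into some node $v$ has $|N(S)\setminus J_v|\le|S|$. Let $J=N(S)\setminus J_v$. If this set is empty, let $J$ instead consist of one node of $N(S)$. Then $1\le|J|\le|S|$.

Delete the edges from $S$ to $v$. For each $i\in J$, add a factor that has parent $i$ and child $v$ and computes $x_i$. Attach to one new factor every $\xi_k$ that is a parent of a member of $S$, and let that factor compute $x_i+3k$ in those environments. The half-square graph is unchanged, so the new graph is acyclic.

The intervals $[3k-1,3k+1]$ are disjoint. From its new inputs, the decoder of $v$ can therefore smoothly recover $x_{N(S)}$ and which intervention, if any, acts on $S$. It can then recompute the deleted factors. So the new graph generates every family that $D^*$ generates.

The count $c_1$ changes by $|J|-|S|\le0$. The count $c_2$ changes by at most $|J|-2|S|<0$. No hub is added. ∎

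### B.3 Proof of Theorem 5

Take $\mathcal U$ from Theorem 6(a), and define
$$\kappa=\min\Big\{\sum_kKL(p^k\,\|\,p^k_{D,\Phi}):\ D\in\mathcal D,\ D\not\approx D^*,\ c(D)\le c(D^*),\ \Phi\in\Omega\Big\}.$$
Put $\kappa=1$ if there is no such $D$. The minimum is attained by Assumption 2, and it is positive by Theorem 6(a). Set $\lambda_0=\kappa/(c(D^*)+1)$.

Let $s=\mathbb E\hat s$ and $s^*=s(D^*,\Phi^*)$. Then
$$s(D,\Phi)=s^*-\sum_kKL(p^k\,\|\,p^k_{D,\Phi})-\lambda\big(c(D)-c(D^*)\big).$$
If $D\not\approx D^*$, this is at most $s^*-\lambda$. When $c(D)>c(D^*)$, that holds because $c$ takes integer values. Otherwise it holds because $\kappa-\lambda c(D^*)\ge\lambda$.

Assumption 2 makes $C$ and $\mathcal N$ finite. Apply Hoeffding's inequality to each element of the net in each environment, with deviation $\lambda/(8(K+1))$, and take a union bound. With probability at least $1-\delta$,
$$\sup_{D,\Phi}|\hat s-s|\le(K+1)\Big(\frac{\lambda}{8(K+1)}+\frac{2\lambda}{16(K+1)}\Big)=\frac\lambda4.$$

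On this event, let $\hat s_{\max}$ be the maximum of $\hat s$, attained at $(D^\circ,\Phi^\circ)$. Since $\hat s_{\max}\ge s^*-\lambda/4$, every $D\not\approx D^*$ has $\hat s(D,\Phi)\le\hat s_{\max}-\lambda/2$ for all $\Phi$. The KL term is nonnegative, so
$$\hat{\mathcal L}(q,\Phi)\le\hat s_{\max}-\tfrac\lambda2\,q\{D:D\not\approx D^*\}.$$
Letting $q$ tend to the point mass at $D^\circ$, with $\Phi=\Phi^\circ$, gives
$$\sup\hat{\mathcal L}\ge\hat s_{\max}-\beta\log(1/p_{\min}).$$
These two inequalities give (2). Both remain valid for the population objective, and with the supremum over $\Phi$ inside the expectation. Finally, every mode of $q$ has mass at least $1/|\mathcal D|$. ∎

### B.4 Proof of Theorem 7

Let $D$ have at most $m$ factors and generate the same distributions. Write $\bar\mu_v^k(x)$ and $\bar\mu_v'^{\,k}(x)$ for the mean functions of $D^*$ and $D$ composed with their factors.

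We first show that $\bar\mu^k=\bar\mu'^{\,k}$, by induction along a topological order of $G(D)$. Generate $X$ from the true model in environment $k$. Suppose that the means agree on the set $B$ of predecessors of $v$. Then $X_B$ is a function of $\epsilon_B$. Also, $\bar\mu_v^k(X)$ is a function of the noise variables of the proper ancestors of $v$ in $G^*$. So $Z=\bar\mu_v^k(X)-\bar\mu_v'^{\,k}(X)$ is independent of $\epsilon_v$.

But $Z+\sigma\epsilon_v=X_v-\bar\mu_v'^{\,k}(X)$ is centered normal with variance $\sigma^2$. Comparing characteristic functions gives $Z=0$ almost surely. By continuity and full support, the two means agree everywhere.

Let $J$ be the set of parents of wires. By condition 1, each node of $J$ is a parent of exactly one factor. By condition 2, $J$ and all the hub functions of environment $k$ form a frame $A^k$ of size $m$.

Conditions (G1) and (G2) and Lemma 10 concern only the local behavior of hub functions, so they carry over to $\mathbb R^n$. We add two requirements on each matrix $(\partial\mu_v^k/\partial z_f)$ at $h^k(x^\circ)$. It must have rank $m$, and its entry must be nonzero for every edge $f\to v$. Each follows from the nonvanishing of tests, with linear mean functions as witnesses. For the rank, use a matching of factors to children, which condition 3 provides. As in Lemma 9, all these requirements hold at some $x^\circ$ for a generic set of mechanisms.

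Near $x^\circ$, the Jacobian of $\bar\mu^k$ has row space $\langle A^k\rangle_x$, of dimension $m$. This space lies in the span of the gradients of the at most $m$ factor functions $u_g^k$ of $D$. So $D$ has exactly $m$ factors, and $u^k=\varphi^k(h_{A^k})$ near $x^\circ$, where $\varphi^k$ has an invertible Jacobian. Let $M$ be the Jacobian of $\varphi^0$ at $h_{A^0}(x^\circ)$.

The implication (6) holds for hubs, by the same proof. It also holds for a wire $f$ with parent $i$, because $\partial_iu_g^0(x^\circ)=M_{gf}$. Using a nonzero term of $\det M$, relabel the factors of $D$ so that $M_{ff}\neq0$ for all $f$. Then $\mathrm{par}(f)\subseteq\mathrm{par}_D(f)$ for all $f$, so $D^*$ minimizes the first count.

If $D$ also minimizes it, these inclusions are equalities. Then (6) and condition 1 force $M$ to be diagonal. The chain rule gives $\partial\mu^0/\partial z=(\partial\mu'^{\,0}/\partial z)\,M$, where $\mu'^{\,0}$ denotes the mean functions of $D$. Hence every edge $f\to v$ of $D^*$ is an edge of $D$. The second count of $D$ is therefore at least that of $D^*$, with equality only if $D=D^*$. ∎
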